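\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\br}[1]{\llbracket #1\rrbracket}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\DR}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\SG}{\mathbb{SG}}
\newcommand{\nim}{\mathord{*}}
\DeclareMathOperator{\mex}{mex}

\title{Misère sums and misère quotients for LCTR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the impartial game LCTR, players alternately delete the left column or the top row of a Young diagram. Neither LCTR nor its truncation Downright is tame, so the strategy for misère Nim does not tell us how to play on several diagrams at once. We show that the misère Sprague-Grundy value of every sum of positions of these games is nevertheless an explicit function of the normal and misère values of the summands. The misère quotient of LCTR has order $20$ and is isomorphic to that of the octal game $\mathbf{0.123}$. The quotient of Downright has order $12$. A sum of $k$ diagrams of size at most $n$ can be solved in $O(k\log n)$ time, counting integer reads and basic arithmetic as unit operations.

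The same rule holds for every finite impartial game in which each position has at most two options, provided that two options of a position always share an option or both have the normal and misère values of a Nim heap of size at most two. This includes LCTR on skew diagrams. On shifted diagrams, in contrast, we prove that the misère quotient of LCTR is infinite.
\end{abstract}

\section{Introduction and background}

Much of combinatorial game theory concerns disjunctive sums, in which several games lie on the table and each turn consists of a move in one of them. For impartial games under \emph{normal play}, where the last player to move wins, the Sprague-Grundy values of the summands determine the winner. Under \emph{misère play}, where the last player to move loses, no comparable rule holds in general \cite{GS56,Con76}.

Two approaches to misère sums are well established. Conway \cite{Con76} identified the \emph{tame} games, whose sums behave like misère Nim, and also treated certain sums involving the so-called restive and restless games; see \cite[Chapter 13]{WW}. For other games one may try to compute the \emph{misère quotient} of Plambeck and Siegel \cite{Pla05,PS08}, a monoid which records how the positions of one game interact. Plambeck's first example was the octal game $\mathbf{0.123}$, whose quotient has $20$ elements. Simple rules do not guarantee a finite quotient: Liang \cite{Lia26} showed that the quotient of $\mathbf{0.3102}$ is infinite, although no heap in that game has more than two options.

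In the game LCTR \cite{GIK}, a move deletes the left column or the top row of a Young diagram. Gottlieb, Krnc and Muršič \cite{GKM} computed its Sprague-Grundy values in logarithmic time, which settles all sums under normal play. They solved misère play on a single diagram by reducing it to normal play of a second game, Downright. They also proved that both games are domestic and returnable in the sense of Gurvich and Ho \cite{GH18}, but not tame. Later work \cite{GKM25,BGK26} studies the normal and misère values of further games on partitions. To our knowledge, the following question has not been considered: \emph{who wins misère LCTR when it is played on several diagrams at once?}

We answer this question for all sums of LCTR and Downright positions. All one needs to know about a summand is the pair formed by its normal and misère Sprague-Grundy values. The proof uses only a local property: a position has at most two options, and two options either have a common option or both have the pair of a Nim heap of size at most two. We call finite games with this property \emph{diamond games}, and show that they have exactly six possible misère quotients, of orders $1$, $2$, $6$, $12$, $14$ and $20$. The largest is Plambeck's monoid. Indeed, $\mathbf{0.123}$ is a diamond game, so his solution is a special case of our theorem. Like the Sibert--Conway solution of misère Kayles \cite{SC92}, our rule consists of normal play together with a short list of exceptions.

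Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:diamond} we introduce diamond games and determine which moves they admit. Section~\ref{sec:sums} contains the rule for misère sums. In Section~\ref{sec:quot} we derive the quotients and list all Downright positions up to misère equality. In Section~\ref{sec:shapes} we show that the quotient of LCTR is unchanged on skew diagrams and infinite on shifted diagrams. Section~\ref{sec:time} deals with running time, and Section~\ref{sec:open} collects some open problems.

\section{Preliminaries}\label{sec:prelim}

This section recalls the two games and the parts of misère theory that we need.

\subsection{Young diagrams, LCTR, and Downright}

We use the notation of \cite{GKM}. A partition $\lambda=\br{\lambda_1,\dots,\lambda_r}$ is identified with its Young diagram, exponents denote repeated parts, and $\br{}$ is the empty partition. For $i,j\ge0$, the partition $\lambda[i,j]$ is obtained by deleting the first $i$ rows and the first $j$ columns. The \emph{Durfee length} $d(\lambda)$ is the side of the largest square contained in $\lambda$. A \emph{hook} is a partition of Durfee length $1$.

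In LCTR, the position $\LC(\br{})$ is terminal, and any other position $\LC(\lambda)$ has moves to $\LC(\lambda[1,0])$ and $\LC(\lambda[0,1])$. The Downright position $\DR(\lambda)$ is defined only for $\lambda\ne\br{}$. Its moves are the same, except that a move may not leave the empty partition. If $A$ is $\LC(\lambda)$ or $\DR(\lambda)$, then $A[i,j]$ denotes the position of the same game on $\lambda[i,j]$, when it is defined. Both games are invariant under conjugation of partitions.

\subsection{Sprague-Grundy pairs}

All our games are impartial and finite: a position has finitely many subpositions, and no position repeats during play. An \emph{option} of $A$ is a position reachable in one move. We sometimes specify a position by its set of options, so the smallest Nim heaps are $0=\{\}$, $\nim=\{0\}$ and $\nim2=\{0,\nim\}$. The \emph{height} of $A$ is the length of a longest play from $A$.

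The normal and misère Sprague-Grundy functions $\SG$ and $\SG^-$ both satisfy
\[
f(A)=\mex\{f(B): B\text{ is an option of }A\}
\]
at nonterminal positions. At terminal positions, $\SG=0$ and $\SG^-=1$. We say that $A$ has \emph{pair} $ij$ if $\SG(A)=i$ and $\SG^-(A)=j$. Thus $0$, $\nim$ and $\nim2$ have pairs $01$, $10$ and $22$. We call any position with one of these three pairs \emph{plain}.

From now on, outcomes always refer to misère play. A position is a \emph{$\PP$-position} if it is nonterminal and none of its options is a $\PP$-position. Otherwise it is an \emph{$\NN$-position}, and the player whose turn it is wins.

\subsection{Misère equality and misère quotients}

We write $A=B$ if $A+X$ and $B+X$ have the same outcome for every game $X$. Nim-addition is denoted by $\oplus$. The following facts are standard; see \cite[Chapters 11 and 12]{Con76} or \cite[Chapters IV and V]{Sie13}.

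\begin{fact}\label{fact}
Let $A$ and $B$ be positions.
\begin{enumerate}
\item[(a)] $\SG(A+B)=\SG(A)\oplus\SG(B)$.
\item[(b)] $A+\nim k$ is a $\PP$-position if and only if $\SG^-(A)=k$. Moreover, $\nim2+\nim=\nim3$.
\item[(c)] Replacing options of $A$ by equal games produces a game equal to $A$.
\item[(d)] If $A$ is an $\NN$-position and each option of $A$ has an option equal to $0$, then $A=0$.
\item[(e)] If some option of $A$ equals $0$, and each option not equal to $0$ has an option equal to $\nim$, then $A=\nim$.
\end{enumerate}
\end{fact}

Let $\FF$ be a family of positions closed under taking options. Two finite sums $S,S'$ of members of $\FF$ are \emph{indistinguishable} if $S+X$ and $S'+X$ have the same outcome for every such sum $X$. The \emph{misère quotient} of $\FF$ is the monoid of indistinguishability classes, together with the subset of classes that consist of $\PP$-positions \cite{Pla05,PS08}.

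\section{Diamond games}\label{sec:diamond}

We begin by isolating the property of the two games on which our arguments rest.

\begin{definition}\label{def:diamond}
A position is a \emph{diamond position} if each of its subpositions, itself included, has at most two options, and whenever there are two, they have a common option or are both plain. A \emph{diamond game} is a game all of whose positions are diamond positions.
\end{definition}

\begin{lemma}\label{lem:arediamond}
LCTR and Downright are diamond games.
\end{lemma}

\begin{proof}
By induction on $c\ge1$, the position $\LC(\br c)$ has pair $10$ for odd $c$ and $22$ for even $c$, while $\DR(\br c)$ has pair $01$ for odd $c$ and $10$ for even $c$. The same holds for columns. Now let $A$ be either game on $\lambda\neq\br{}$. If $\lambda[1,1]\ne\br{}$, then $A[1,1]$ is a common option of $A[1,0]$ and $A[0,1]$. Otherwise each option of $A$ is a row, a column, or empty, and is therefore plain.
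\end{proof}

The next lemma describes the moves between pairs. It implies that every diamond game is domestic and returnable, as was shown for LCTR and Downright in \cite{GKM}. Figure~\ref{fig:pairs} gives two examples.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l}
pair $p$ & pairs that must occur among the options & $O(p)$\\ \hline\hline
$01$ & $10$, unless the position is terminal & $10,\ 12,\ 22$\\
$10$ & $01$ & $01,\ 21,\ 22$\\
$22$ & $01$ and $10$ & $01,\ 10$\\ \hline
$21$ & $00$ and $10$ & $00,\ 10$\\
$12$ & $00$ and $01$ & $00,\ 01$\\
$11$ & $00$ & $00$\\
$00$ & none prescribed & $11,\ 12,\ 21,\ 22$
\end{tabular}
\caption{The moves from a diamond position.}\label{tab:moves}
\end{table}

\begin{lemma}\label{lem:moves}
The pair $p$ of a diamond position is one of the seven in Table~\ref{tab:moves}. The position has the options required by the middle column, and the pair of each of its options lies in $O(p)$.
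\end{lemma}

\begin{proof}
We use induction on height. Terminal positions have pair $01$. Consider a nonterminal position whose options have pairs $q$ and $q'$, where $q=q'$ if there is only one option. Put $W=\{11,12,21,22\}$. Of the $28$ possibilities for $\{q,q'\}$, the following eight cannot occur:
\[
\{00,w\}\text{ with }w\in W,\qquad \{01,11\},\quad\{01,12\},\quad\{10,11\},\quad\{10,21\}.
\]
In each of them, one of the two options is not plain. Moreover $O(q)\cap O(q')=\emptyset$, so by induction the two options have no common option.

In the remaining twenty cases, the mex rule gives the pair $p$ as follows.
\[
\begin{array}{l|c}
\{q,q'\} & p\\ \hline
\{10\},\ \{10,12\},\ \{10,22\} & 01\\
\{01\},\ \{01,21\},\ \{01,22\} & 10\\
\{01,10\} & 22\\
\{00,10\} & 21\\
\{00,01\} & 12\\
\{00\} & 11\\
\text{any one or two elements of }W & 00
\end{array}
\]
Each line agrees with Table~\ref{tab:moves}.
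\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}[t]{|c|c|c|}
\hline 00&21&10\\ \hline 12&00&22\\ \hline 01&22&10\\ \hline 10\\ \cline{1-1}
\end{tabular}
\hspace{5em}
\begin{tabular}[t]{|c|c|c|c|}
\hline 21&10&01&10\\ \hline 00&22&10&01\\ \hline 22&01\\ \cline{1-2} 10\\ \cline{1-1} 01\\ \cline{1-1}
\end{tabular}
\caption{Pairs for $\LC(\br{3^3,1})$ (left) and $\DR(\br{4^2,2,1^2})$ (right). Each box shows the pair of the subposition that has it as top left box.}\label{fig:pairs}
\end{figure}

\begin{corollary}\label{cor:plain}
A diamond position with pair $01$, $10$ or $22$ equals $0$, $\nim$ or $\nim2$, respectively.
\end{corollary}

\begin{proof}
We use induction on height and Table~\ref{tab:moves}. A position with pair $01$ is an $\NN$-position, and each of its options has an option with pair $01$, so Fact~\ref{fact}(d) applies. A position with pair $10$ has an option with pair $01$, and its options with other pairs have an option with pair $10$, so Fact~\ref{fact}(e) applies. The pair $22$ is covered by Fact~\ref{fact}(c).
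\end{proof}

\section{Misère sums}\label{sec:sums}

In this section $S$ is a finite sum of diamond positions, which may come from different games. Let $n_{ij}$ be the number of summands with pair $ij$, and let $v(S)=\SG(S)\in\{0,1,2,3\}$. Define the \emph{level} of $S$ by
\[
\ell(S)=\begin{cases}
4 & \text{if } n_{00}+n_{11}\ge1 \text{ or } n_{12}\ge2,\\
3 & \text{if } n_{00}=n_{11}=0 \text{ and } n_{12}=1,\\
\min(n_{22},2) & \text{if } n_{00}=n_{11}=n_{12}=0.
\end{cases}
\]
The level plays the role that Conway's distinction between fickle and firm positions plays for tame games.

\begin{theorem}\label{thm:main}
A sum $S$ of diamond positions, and in particular any sum of LCTR and Downright positions, is a misère $\PP$-position if and only if $(\ell(S),v(S))$ belongs to
\[
P=\{(0,1),\ (0,3),\ (2,0),\ (3,3),\ (4,0)\}.
\]
\end{theorem}

\begin{proof}
Call $S$ \emph{good} if $(\ell(S),v(S))\in P$. A terminal sum has $\ell=v=0$, so it is not good. It suffices to show that no move joins two good sums, and that every nonterminal sum which is not good has a good option.

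\medskip\noindent\emph{No move joins two good sums.}
Suppose that $S$ and $S'$ are good and that one is an option of the other, in either order. They differ in one summand, which has pair $p$ in $S$ and pair $p'$ in $S'$. Thus $p'\in O(p)$ or $p\in O(p')$.

Assume first that $\ell(S)=0$. Then $v(S)$ is odd and $p\in\{01,10,21\}$. Table~\ref{tab:moves} leaves four possibilities.
\begin{itemize}
\item If $\{p,p'\}$ is $\{01,10\}$ or $\{10,21\}$, then $\ell(S')=0$ and $v(S')$ is even.
\item If $p'=22$, then $\ell(S')=1$.
\item If $p=01$ and $p'=12$, then $\ell(S')=3$ and $v(S')$ is even.
\item If $p=21$ and $p'=00$, then $\ell(S')=4$ and $v(S')$ is odd.
\end{itemize}
In no case is $S'$ good. By symmetry, neither sum has level $0$.

Since $v(S)\ne v(S')$, one sum has $(\ell,v)=(3,3)$, and the other has $v=0$ and level $2$ or $4$. The first digits of $p$ and $p'$ are then $1$ and $2$ in some order, so $\{p,p'\}$ is $\{10,21\}$ or $\{10,22\}$. Such a move changes none of $n_{00},n_{11},n_{12}$. Hence both sums have level $3$, a contradiction.

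\medskip\noindent\emph{Every other nonterminal sum has a good option.}
Let $S$ be nonterminal and not good, and write $v=v(S)$. We use only the moves guaranteed by the middle column of Table~\ref{tab:moves}. Note that some summand has $\SG$ value $1$ if $v$ is odd, and some summand has $\SG$ value $2$ if $v\ge2$.
\begin{description}
\item[Level 0.] Here $v$ is even. In a nonterminal summand, play $01\to10$, $10\to01$ or $21\to10$. The level remains $0$ and $v$ becomes odd.
\item[Level 1.] Both $22\to01$ and $22\to10$ lead to level $0$, and one of them makes $v$ odd.
\item[Level 2.] If $v=1$, play $10\to01$ to reach $(2,0)$. If $v\ge2$ and $n_{21}\ge1$, play $21\to00$ when $v=2$ and $21\to10$ when $v=3$, reaching $(4,0)$ or $(2,0)$. If $v\ge2$ and $n_{21}=0$, then $n_{22}$ is odd and hence at least $3$. One of the moves $22\to01$ and $22\to10$ then reaches $(2,0)$.
\item[Level 3.] If $v=1$, play $12\to00$ to reach $(4,0)$. If $v=2$, then $n_{10}$ is odd, and $10\to01$ reaches $(3,3)$. If $v=0$ and $n_{21}+n_{22}\ge1$, then $21\to10$ or $22\to10$ reaches $(3,3)$. If $v=0$ and $n_{21}=n_{22}=0$, then $12\to01$ reaches $(0,1)$.
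\item[Level 4.] If $v=1$, play $10\to01$, $11\to00$ or $12\to00$. If $v\ge2$, move a summand with pair $21$ or $22$ to its option of $\SG$ value $v\oplus2$. Each of these moves reaches $(4,0)$.\qedhere
\end{description}
\end{proof}

The theorem also yields the misère Sprague-Grundy value of a sum.

\begin{corollary}\label{cor:sg}
For a sum $S$ of diamond positions, $\SG^-(S)$ is given by the following table.
\[
\begin{array}{c|cccc}
 & v=0 & v=1 & v=2 & v=3\\ \hline
\ell=0 & 1&0&1&0\\
\ell=1 & 4&5&2&3\\
\ell=2 & 0&1&2&3\\
\ell=3 & 3&2&1&0\\
\ell=4 & 0&1&2&3
\end{array}
\]
\end{corollary}

\begin{proof}
The heaps $\nim$ and $\nim2$ are diamond positions. Apply Theorem~\ref{thm:main} to $S$, $S+\nim$, $S+\nim2$ and $S+\nim2+\nim$. By Fact~\ref{fact}(b), this proves all entries smaller than $4$, and shows that $\SG^-(S)\ge4$ when $(\ell,v)$ is $(1,0)$ or $(1,1)$.

For these two entries we use induction on height, recalling that every move changes $v$. If $(\ell,v)=(1,0)$, no option has value $4$, so $\SG^-(S)=4$. If $(\ell,v)=(1,1)$, a move $10\to01$ gives an option of value $4$, and no option has value $5$. Hence $\SG^-(S)=5$.
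\end{proof}

For example, $\LC(\br{3,3})$ and $\LC(\br{3,3,1})$ have pairs $21$ and $12$. Their sum has $(\ell,v)=(3,3)$, so it is a misère $\PP$-position of normal value $3$. This cannot happen in Nim.

Theorem~\ref{thm:main} does not extend to all domestic and returnable games with at most two options. Let $E=\{\nim2\}$, $F=\{E\}$ and $A=\{E,F\}$. These have pairs $00$, $11$ and $22$, and $A$ is tame and returnable. Let $B=\LC(\br{3,3})$. By the theorem, $E+B$ and $F+B$ are $\NN$-positions. The other two options of $A+B$ can be answered by moving to the $\PP$-positions $E+\LC(\br{2,2})$ and $F+\LC(\br3)$. Thus $A+B$ is a $\PP$-position, whereas $\nim2+B$ is not, although $A$ and $\nim2$ have the same pair.

\section{The misère quotients of LCTR and Downright}\label{sec:quot}

We first find the quotient of an arbitrary diamond game, and then specialize to our two games.

\subsection{The six quotients}

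The level of $S+S'$ depends only on the levels of $S$ and $S'$. It equals $\ell(S)\circ\ell(S')$, where $\circ$ is the commutative operation with identity $0$ given by
\[
1\circ1=1\circ2=2\circ2=2,\qquad 1\circ3=2\circ3=3,\qquad 3\circ3=4,\qquad \ell\circ4=4.
\]
Let $\MM$ be the $20$-element monoid $\{0,\dots,4\}\times\{0,\dots,3\}$ with product $(\ell,v)(\ell',v')=(\ell\circ\ell',v\oplus v')$ and distinguished subset $P$. The map $\Phi(S)=(\ell(S),v(S))$ sends sums to products.

\begin{theorem}\label{thm:six}
Let $\FF$ be a nonempty family of diamond positions closed under taking options. Up to isomorphism, its misère quotient depends only on which line of the following table applies. In the last line the quotient is $\MM$.
\[
\begin{array}{l|c|l}
\text{pairs occurring in }\FF & \text{order} & \text{example: the subpositions of}\\ \hline
\text{only }01 & 1 & \LC(\br{})\\
10\text{ but not }22 & 2 & \LC(\br1)\\
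22\text{ but neither }21\text{ nor }12 & 6 & \LC(\br2)\\
21\text{ but not }12 & 12 & \LC(\br{3,3})\\
12\text{ but not }21 & 14 & \LC(\br{3,3,1})\\
21\text{ and }12 & 20 & \LC(\br{3,3,3,1})
\end{array}
\]
\end{theorem}

\begin{proof}
By Table~\ref{tab:moves}, a non-plain member of $\FF$ of least height has pair $00$ and an option with pair $22$. A position with pair $22$ has an option with pair $10$. Hence exactly one line applies. The examples can be read from Figure~\ref{fig:pairs}, using conjugation for $\br{3,3}$.

Let $R\subseteq\MM$ be the image under $\Phi$ of the sums of members of $\FF$. By Theorem~\ref{thm:main}, the quotient is obtained from $R$ by identifying $x$ and $y$ whenever $xz\in P\Leftrightarrow yz\in P$ for all $z\in R$. In the first two lines $R$ is $\{(0,0)\}$ or $\{(0,0),(0,1)\}$, and the claim follows. In the other lines $R$ contains all four elements of level $2$, and we have the following.
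\begin{enumerate}
\item If $12$ occurs, then $R$ contains all elements of levels $3$ and $4$. Otherwise $R$ has no element of level $3$. In that case any $(4,v)\in R$ is identified with $(2,v)$, since their products with an element of $R$ have level $2$ or $4$ and the same second coordinate.
\item If $21$ occurs, then $R$ contains all elements of levels $0$ and $1$. Otherwise its elements of these levels are $(0,0),(0,1),(1,2),(1,3)$. In that case $(1,v)$ is identified with $(2,v)$ for $v\in\{2,3\}$. Indeed, their products with an element of positive level coincide, and their products with $(0,0)$ and $(0,1)$ lie outside $P$.
\end{enumerate}
Delete level $4$ from $R$ if $12$ does not occur, and delete level $1$ if $21$ does not occur. The remaining set $R_0$ has $6$, $12$, $14$ or $20$ elements, as in the table. We show that distinct elements $(\ell,v)$ and $(\ell',v')$ of $R_0$ are distinguishable.

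If $v\ne v'$, multiply by $(k,v)$, where $k\in\{2,4\}$ is the largest level in $R_0$. If $v=v'$ and $\ell<\ell'$, multiply by
\[
\begin{cases}
(2,v) & \text{if } 3\in\{\ell,\ell'\},\\
(3,v) & \text{if } \ell\le2 \text{ and } \ell'=4,\\
(0,v) & \text{if } \ell'=2,\\
(0,v\oplus1) & \text{if } \ell'=1.
\end{cases}
\]
In each case the multiplier belongs to $R$, and exactly one of the two products belongs to $P$. The quotient is therefore $R_0$, with the product of $\MM$ followed by the identifications above.
\end{proof}

\subsection{LCTR}

In the octal game $\mathbf{0.123}$, a heap of size $n\ge3$ may be reduced to size $n-2$ or $n-3$, a heap of size $1$ may be removed, and there are no other moves.

\begin{corollary}\label{cor:lctr}
The misère quotient of LCTR is $\MM$, and it does not change if Downright positions are also allowed as summands. It is isomorphic to the quotient of $\mathbf{0.123}$ found in \cite{Pla05}.
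\end{corollary}

\begin{proof}
The first sentence follows from Lemma~\ref{lem:arediamond} and Theorem~\ref{thm:six}. In $\mathbf{0.123}$, the heaps of sizes $0,\dots,9$ have pairs
\[
01,\ 10,\ 01,\ 22,\ 22,\ 10,\ 00,\ 01,\ 21,\ 12.
\]
The options of a heap of size $n\le5$ are plain. For $n\ge6$, both options can move to the heap of size $n-5$. Hence $\mathbf{0.123}$ is a diamond game, and the last line of Theorem~\ref{thm:six} applies.
\end{proof}

A single exception to Definition~\ref{def:diamond} can destroy finiteness. In $\mathbf{0.3102}$, one may remove a heap of size $1$ or $2$, or subtract $1$ or $4$ so as to leave a nonempty heap. The condition on options fails only at the heap of size $5$, yet the quotient is infinite \cite[Corollary 3.6]{Lia26}.

\subsection{Downright}

For Downright we can describe all positions up to equality. Define $Y_0=0$ and
\[
Y_n=\begin{cases}\{Y_{n-1},\nim\} & \text{if $n$ is odd},\\ \{Y_{n-1}\} & \text{if $n\ge2$ is even}.\end{cases}
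\]
In particular $Y_1=\nim2$. We need the fact that adjacent pairs $10$ and $01$ propagate together along diagonals.

\begin{lemma}\label{lem:wall}
Let $A$ be $\LC(\lambda)$ or $\DR(\lambda)$, where $\lambda[0,2]\ne\br{}$. If $A[1,1]$ and $A[1,2]$ are positions with pairs $10$ and $01$, then $A$ and $A[0,1]$ have pairs $10$ and $01$, respectively.
\end{lemma}

\begin{proof}
The position $A[0,2]$ has the option $A[1,2]$, so its pair is $10$, $12$ or $22$ by Table~\ref{tab:moves}. The options of $A[0,1]$ are $A[0,2]$ and $A[1,1]$, so its pair is $01$. Similarly, $A[1,0]$ has the option $A[1,1]$, so its pair is $01$, $21$ or $22$. It follows that $A$ has pair $10$.
\end{proof}

\begin{theorem}\label{thm:downright}
Every Downright position equals $\nim$ or some $Y_n$, and all of these games occur. The pairs $11$ and $12$ do not occur in Downright, and its misère quotient has order $12$.
\end{theorem}

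\begin{proof}
Rows and columns have pairs $01$ and $10$ in Downright, so hooks are plain.

Suppose that $A$ is a position of least height with pair $11$ or $12$. It has an option with pair $00$, which is not a hook. Thus $A[1,1]$ is defined and is an option of a position with pair $00$. By Table~\ref{tab:moves} and minimality, $A[1,1]$ has pair $21$ or $22$. After conjugating if necessary, we may assume that $A[1,2]$ has pair $10$ and $\SG(A[2,1])=0$. Some option of $A[1,2]$ has pair $01$. It cannot be $A[2,2]$, which would be an option of $A[2,1]$ with the same $\SG$ value. Hence it is $A[1,3]$. Lemma~\ref{lem:wall}, applied to $A[0,1]$, shows that $A[0,1]$ has pair $10$. This is impossible, since $10\notin O(11)\cup O(12)$.

Next we show by induction on height that a position $A$ with pair $00$ equals $Y_n$ for some even $n\geq 2$, and that one with pair $21$ equals $Y_n$ for some odd $n\ge3$. Corollary~\ref{cor:plain} covers the plain positions. For the pair $21$, the claim is immediate from Table~\ref{tab:moves} and Fact~\ref{fact}(c).

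Let $A$ have pair $00$. It is not a hook, and each of $A[1,0]$ and $A[0,1]$ has pair $21$ or $22$. Each of them therefore has one option with pair $10$ and one with $\SG$ value $0$. If $A[1,1]$ had pair $10$, then $\SG(A[2,0])=\SG(A[0,2])=0$. But $A[1,1]$ would have an option of $\SG$ value $0$, and this would also be an option of $A[2,0]$ or $A[0,2]$, which is impossible. Hence $\SG(A[1,1])=0$, and $A[1,1]=Y_n$ for some even $n\geq 0$. It follows that
\begin{equation}\label{eq:step}
A[1,0]=A[0,1]=Y_{n+1}\quad\text{and}\quad A=Y_{n+2}.
\end{equation}

Finally, Figure~\ref{fig:pairs} exhibits the pairs $10$, $00$ and $21$. If $A[1,1]$ has pair $00$, then so does $A$, because neither option of $A$ has a zero in its pair. Every nonempty partition is $\lambda[1,1]$ for some $\lambda$. Thus \eqref{eq:step} produces positions equal to $Y_n$ for arbitrarily large $n$, and all smaller indices occur among their subpositions. The order of the quotient is given by Theorem~\ref{thm:six}.
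\end{proof}

Each position of the impartial chess games Pawn and Knight on a partition has the game tree of a Downright position \cite[Section 3.3]{GKM25}. Theorem~\ref{thm:main} therefore solves their misère sums as well.

\section{LCTR on skew and shifted diagrams}\label{sec:shapes}

LCTR can be played on any finite set of boxes, a move deleting the topmost nonempty row or the leftmost nonempty column. We consider the two classical relatives of Young diagrams.

\subsection{Skew diagrams}

A \emph{skew diagram} is the set difference of two Young diagrams $\mu\subseteq\lambda$. Both moves turn skew diagrams into skew diagrams.

\begin{proposition}
LCTR on skew diagrams is a diamond game. Its sums obey Theorem~\ref{thm:main}, and its misère quotient is $\MM$.
\end{proposition}

\begin{proof}
The options of a diagram contained in one row or one column are plain. Consider any other skew diagram. Its leftmost column meets its bottom row, and so survives the deletion of the top row. Its top row meets its rightmost column, and so survives the deletion of the leftmost column. Deleting both therefore gives a common option of the two options. Ordinary diagrams are skew diagrams, so the last line of Theorem~\ref{thm:six} applies.
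\end{proof}

\subsection{Shifted diagrams}

The \emph{shifted diagram} of a partition with distinct parts is obtained by moving its $i$th row $i-1$ boxes to the right. The positions of \emph{shifted LCTR} are the sets of boxes reachable from shifted diagrams. They include every Young diagram $\br{\lambda_1,\dots,\lambda_r}$: delete $r-1$ columns from the shifted diagram with parts $\lambda_i+r-i$. We will show that shifted staircases distinguish infinitely many Young diagrams from one another.

\begin{lemma}\label{lem:Y}
For every $n\ge2$, the game $Y_n$ equals an LCTR position whose pair is $00$ if $n$ is even and $21$ if $n$ is odd.
\end{lemma}

\begin{proof}
For $k\ge1$, let $A=\LC(\lambda)$, where $\lambda=\br{(k+4)^k,(k+3)^3,k}$. The positions $A[k,k+2]=\LC(\br{1^3})$ and $A[k,k+3]=\LC(\br{})$ have pairs $10$ and $01$. Repeated use of Lemma~\ref{lem:wall} shows that $A[i,i+2]$ has pair $10$ for $0\le i\le k$. Since $\lambda$ is self-conjugate, so does $A[i+2,i]$. By Corollary~\ref{cor:plain}, these positions equal $\nim$.

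The position $A[k+1,k+1]=\LC(\br{2,2})$ equals $Y_2$ and has pair $00$. Suppose that $0\le i\le k$ and that $A[i+1,i+1]$ has pair $00$ and equals $Y_n$, with $n$ even. Then both options of $A[i,i]$ have pair $21$ and equal $Y_{n+1}$, so $A[i,i]$ has pair $00$ and equals $Y_{n+2}$. As $k$ is arbitrary, the lemma follows.
\end{proof}

For $0\le q\le p$, let $\Sigma(p,q)$ be the position formed by the last $q$ columns of the shifted diagram of $\br{p,p-1,\dots,1}$. It is terminal if $q=0$. Otherwise one option is $\Sigma(p,q-1)$, and the other is $\Sigma(p-1,q)$ if $p>q$ and $\Sigma(q-1,q-1)$ if $p=q$. Induction on $q$, and then on $p$, gives the pairs in Table~\ref{tab:shifted}.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & $p=q$ & $p=q+1$ & $p-q\ge2$ even & $p-q\ge3$ odd\\ \hline\hline
$q=1$ & 10&22&10&22\\
$q=2$ & 01&22&00&21\\
$q=3$ & 10&21&00&11\\
$q\ge4$ even & 02&11&00&11\\
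$q\ge5$ odd & 20&11&00&11
\end{tabular}
\caption{The pair of $\Sigma(p,q)$.}\label{tab:shifted}
\end{table}

For $q\le3$, the positions $\Sigma(p,q)$ are diamond positions. Indeed, their options are plain if $q=1$ or $p=q$, and otherwise have the common option $\Sigma(p-1,q-1)$. By Lemma~\ref{lem:Y}, we may therefore apply Theorem~\ref{thm:main} to $Y_n+\Sigma(p,q)$ whenever $q\le3$.

\begin{lemma}\label{lem:off}
Let $X=\Sigma(p,q)$, where $q\ge3$, have pair $00$ or $11$. Then $Y_n+X$ is a $\PP$-position if and only if $n$ is even and $X$ has pair $00$.
\end{lemma}

\begin{proof}
We use induction on $n$, and then on the height of $X$. The case $n=0$ is Fact~\ref{fact}(b). If $n$ is odd, there is a winning move to $Y_{n-1}+X$ when $X$ has pair $00$, and to $\nim+X$ when $X$ has pair $11$.

Let $n\ge2$ be even. If $q=3$, the sum has level $4$ and Theorem~\ref{thm:main} applies. Let $q\ge4$. If $X$ has pair $11$, the move to $\Sigma(p,q-1)$, which has pair $00$, wins. If $X$ has pair $00$, both its options have pair $11$, so all options of $Y_n+X$ are $\NN$-positions by induction.
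\end{proof}

\begin{proposition}\label{prop:race}
For $n\ge0$ and $q\ge4$, the sum $Y_n+\Sigma(q,q)$ is a $\PP$-position if and only if $n-q$ belongs to
\[
K=\{\dots,-7,-5,-3\}\cup\{0,2,4,\dots\}.
\]
\end{proposition}

\begin{proof}
We use induction on $n+q$. For $n\le1$ the claim follows from Table~\ref{tab:shifted} and Fact~\ref{fact}(b), since $Y_0=0$ and $Y_1=\nim2$. Assume that $n\ge2$.

Let $q=4$. The options $\Sigma(3,3)$ and $\Sigma(4,3)$ have pairs $10$ and $21$. If $n$ is odd, then $Y_n+\Sigma(3,3)$ has $(\ell,v)=(0,3)$, so our sum is an $\NN$-position. If $n$ is even, both moves in $\Sigma(4,4)$ lead to level $4$ with $v\ne0$, and lose. The sum is then a $\PP$-position exactly when $Y_{n-1}+\Sigma(4,4)$ is not, that is, when $n\ge4$. Both conclusions agree with the claim.

Let $q\ge5$. The move to $Y_n+\Sigma(q,q-1)$ loses by Lemma~\ref{lem:off}. The move to $\nim+\Sigma(q,q)$, available for odd $n$, loses because $\SG^-(\Sigma(q,q))\ne1$. The two remaining moves lead to $Y_{n-1}+\Sigma(q,q)$ and $Y_n+\Sigma(q-1,q-1)$, changing $n-q$ by $-1$ and $+1$. An integer belongs to $K$ if and only if neither of its neighbours does, which completes the induction.
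\end{proof}

\begin{theorem}\label{thm:shifted}
The misère quotient of shifted LCTR is infinite.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Y}, the games $Y_2,Y_4,Y_6,\dots$ equal positions of shifted LCTR. If $2\le m<n$ are even, Proposition~\ref{prop:race} shows that $Y_n+\Sigma(n,n)$ is a $\PP$-position and $Y_m+\Sigma(n,n)$ is not.
\end{proof}

In particular, $Y_2,Y_4,\dots$ are pairwise unequal. Thus LCTR and Downright each have infinitely many positions up to misère equality, even though their quotients are finite.

\section{The complexity of misère sums}\label{sec:time}

We return to ordinary Young diagrams. As in \cite{GKM}, a partition is given as an array of known length. Reading an entry, a basic arithmetic operation or comparison, and a mex of values from $\{0,1,2\}$ each take one time unit. To apply Theorem~\ref{thm:main} we need $\SG^-$ as well as $\SG$. The first step adapts the diagonal propagation argument of \cite{GKM} so that it covers both functions.

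\begin{lemma}\label{lem:prop}
Let $A$ be $\LC(\lambda)$ or $\DR(\lambda)$, where $\lambda[1,1]\neq\br{}$, and let $f$ be $\SG$ or $\SG^-$. If $d(\lambda[1,1])>f(A[1,1])$, then $f(A)=f(A[1,1])$. In particular, $A$ and $A[1,1]$ have the same pair if $d(\lambda)\ge4$.
\end{lemma}

\begin{proof}
We use induction on $k=f(A[1,1])$. Both options of $A$ can move to $A[1,1]$, so neither has value $k$. Let $0\le t<k$. Then $d(\lambda[1,1])\ge2$, so $A[1,1]$ is nonterminal and has an option of value $t$. By conjugation, we may assume it is $A[2,1]$. Since $d(\lambda[2,1])\ge k>t$, the induction hypothesis gives $f(A[1,0])=t$. Hence $f(A)=k$. The last claim holds because $f\le2$.
\end{proof}

\begin{lemma}\label{lem:rows}
If a partition has at most three rows, then in either game the pairs of all boxes in its first column can be computed in $O(1)$ time units.
\end{lemma}

\begin{proof}
For $x,y\in\{0,1,2\}$, put $m_x(y)=\mex\{x,y\}$. We claim that every composition $\varphi=m_xm_{x'}$ satisfies $\varphi^3=\varphi^2$. If $x,x'\ne0$, then $\varphi(y)$ depends only on whether $y=0$, and it vanishes exactly when $y=0$. Hence $\varphi^2=\varphi$. If $x=x'=0$, then again $\varphi^2=\varphi$, since $m_0$ takes values in $\{1,2\}$ and interchanges them. If exactly one of $x,x'$ is zero, then $\varphi^2$ is constant, since $m_1m_0$ and $m_2m_0$ are constant.

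Let $f$ be $\SG$ or $\SG^-$. Consider a maximal run of columns of equal length, numbered $0,1,\dots$ from the right. In each row the values $y_s$ of $f$ satisfy $y_{s+1}=m_{x_{s+1}}(y_s)$, where $x_s$ denotes the values in the row below. For the lowest row of the run, take $x_s=f(\LC(\br{}))$ in LCTR and $x_s=2$ in Downright. By the claim, if $(x_s)$ has period $2$ from index $s_0$ on, then $(y_s)$ has period $2$ from index $s_0+4$ on. All rows therefore have period $2$ from index $12$ on.

Thus the leftmost column of a run can be obtained from its rightmost column by a parity test and at most $13$ column updates. There are at most three runs, and we process them from right to left.
\end{proof}

\begin{theorem}
Let $S$ be a sum of $k$ LCTR or Downright positions whose partitions have $r_1,\dots,r_k$ parts. Then $\SG^-(S)$, and a winning move under misère play if there is one, can be found in $O\bigl(\sum_{i=1}^k\log(r_i+2)\bigr)$ time units.
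\end{theorem}

\begin{proof}
Consider a summand played on a partition $\lambda$ with $r$ parts. Find $d(\lambda)$ by binary search and put $t=\max(d(\lambda)-3,0)$. By Lemma~\ref{lem:prop}, we may replace $\lambda$ by $\mu=\lambda[t,t]$, whose parts are read from $\lambda$ as needed. The partition $\mu[0,3]$ has at most three rows. The partition $\mu[3,0]$ has at most three columns, whose lengths are found by binary search. Apply Lemma~\ref{lem:rows} to the former and to the conjugate of the latter, and use the mex rule on the at most nine remaining boxes. This gives the pair of the summand in $O(\log(r+2))$ time units. The pairs of its options are found in the same way.

From these pairs we obtain $v(S)$ and the counts $n_{ij}$, and Corollary~\ref{cor:sg} gives $\SG^-(S)$. Each of the at most $2k$ moves can then be tested in constant time using Theorem~\ref{thm:main}.
\end{proof}

\section{Open Problems}\label{sec:open}

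We close with three questions that our methods do not settle.

\paragraph{Large Nim heaps:}
Corollary~\ref{cor:sg} decides a sum of diamond positions with any number of Nim heaps of size at most $3$ and one heap of arbitrary size. Is there an efficient rule when several large heaps are present? The first case to consider is the sum of $\LC(\br{3,3})$ with an arbitrary Nim position.

\paragraph{Equality of LCTR positions:}
Theorem~\ref{thm:downright} lists the Downright positions up to misère equality. What is the corresponding list for LCTR, and how many pairwise unequal positions arise from the partitions of $n$?

\paragraph{Shifted diagrams:}
Theorem~\ref{thm:shifted} rules out a finite quotient, but the outcomes in Proposition~\ref{prop:race} are still easy to describe. Can all misère sums of shifted LCTR be decided in polynomial time?

\end{document}
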